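\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bin}{\operatorname{Bin}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ee}{\mathsf e}
\newcommand{\eps}{\epsilon}

\title{Two Obstructions and the Sharp Threshold for Exact Recovery\\ in Heterogeneous Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heterogeneous Stochastic Block Model (SBM) of Jalali, Han, Dumitriu and Fazel, each community has its own size and edge probability. These parameters, the ambient edge probability and the number of communities may depend on the number of nodes in any way. We determine the information-theoretic threshold for exact recovery in this model, with the sharp constant, when the probabilities are bounded away from one and the sizes are known up to rounding. There are exactly two obstructions: a single node may fit better in a wrong community, or an entire community may be hidden inside a weaker one. When the sizes are known exactly, we obtain simple necessary and sufficient conditions that match up to a constant factor. If the ambient probability is of smaller order than all the others, the threshold is, to first order, the point where all communities but one become connected. Neither $\log n$ nor $\sqrt{\log n}$ is a barrier for the community size. Even in dense graphs, communities whose sizes grow arbitrarily slowly can be recoverable.
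\end{abstract}

\section{Introduction}

Communities in real networks differ by orders of magnitude in size and density. Most of the sharp theory of community detection concerns a few communities, or communities of comparable size. In those settings one principle explains exact recovery: the partition can be found when each node could be classified given the labels of all other nodes.

Jalali, Han, Dumitriu and Fazel \cite{JHDF} proposed to study the block model with no restriction on the number, sizes or densities of the communities. They showed that the smallest size and the smallest density do not determine recoverability, and that communities of size $\sqrt{\log n}$ can sometimes be recovered. Their aim was to identify the quantities that govern recovery. They gave several sufficient conditions and several necessary ones, which do not match in general. Here we find the threshold.

\subsection{The Heterogeneous Stochastic Block Model and Exact Recovery}

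A \emph{configuration} consists of $r\ge2$ sizes $n_1,\dots,n_r\ge3$ with sum $n$, and probabilities
\begin{equation}\label{eq:model}
0<q\le p_k\le 1-c_0,\qquad k=1,\dots,r.
\end{equation}
The constant $c_0>0$ is fixed, and everything else may vary with $n$. A labeling $\sigma:[n]\to[r]$ defines communities $V_k=\sigma^{-1}(k)$. Under $\prob_\sigma$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables, with mean $p_k$ if $i,j\in V_k$ and mean $q$ if $\sigma(i)\ne\sigma(j)$. The isolated nodes of \cite{JHDF} correspond to a community with $p_k=q$.

We use two classes of labelings:
\[
\Sigma_==\{\sigma:\ |V_k|=n_k\ \ \forall k\},\qquad
\Sigma_\approx=\{\sigma:\ \big||V_k|-n_k\big|\le\max(1,\zeta_nn_k)\ \ \forall k\}.
\]
Here $\zeta_n\to0$ is any nonnegative sequence. The results do not depend on it, and $\zeta_n=0$ means that sizes are known to within one node. Let $Y^\sigma$ be the unlabeled partition induced by $\sigma$. Exact recovery is \emph{possible over} $\Sigma$ if
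\[
\inf_{\hat Y}\ \sup_{\sigma\in\Sigma}\ \prob_\sigma\big(\hat Y(A)\ne Y^\sigma\big)\to0,
\]
and \emph{impossible} otherwise. The estimator may use the configuration.

\subsection{Related Work}

\paragraph{Communities of comparable size.}
The threshold for two equal communities is due to \cite{ABH,MNS}. Abbe and Sandon \cite{AS} found it for a fixed number of communities of linear size and a general connectivity matrix; see also \cite{PW,LWY}. Up to logarithmically many equal communities are treated in \cite{ABKK,GFL}. Zhang and Zhou \cite{ZZ} obtain minimax misclassification rates for a growing number of communities of comparable size, and deduce exact recovery at the sharp constant when $r=n^{o(1)}$. Chen and Xu \cite{CX} give the threshold up to constants for any number of identical communities together with isolated nodes.

\paragraph{One hidden community.}
The closest sharp result is that of Hajek, Wu and Xu \cite{HWX}, who treat one community among isolated nodes, with $p/q$ bounded in the Bernoulli case. Their threshold has two parts, one for weak recovery and one for a voting step. Our two conditions extend theirs. Recovery of a general planted subgraph is studied in \cite{LPRZ,Hul}.

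\paragraph{Arbitrary sizes.}
Under \eqref{eq:model}, the non-convex estimator of \cite{JHDF} succeeds when
\[
\min_k n_k(p_k-q)\gtrsim \frac{p_{\min}}{p_{\min}-q}\log n,
\]
which forces all sizes to be at least of order $\log n$. Their semidefinite program reaches size $\sqrt{\log n}$ in some sparse configurations. G\"osgens and Dreveton \cite{GD} give sufficient conditions for a fast algorithm with arbitrary sizes, a common $p$, and $q=o(n^{-4/5})$. Their conditions allow a few communities of any diverging size. We know of no earlier characterization for general configurations, even up to constants.

\subsection{This paper}

We associate with each sequence of configurations an explicit number $\gamma^\star$, defined in \eqref{eq:gstar}, and prove the following.
\begin{itemize}
\item Exact recovery over $\Sigma_\approx$ is possible if $\gamma^\star<1$ (Theorem \ref{thm:upper}) and impossible if $\gamma^\star>1$ (Theorem \ref{thm:lower}).
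\item Over $\Sigma_=$, the class used in \cite{JHDF}, recoverability is decided up to a constant factor by the sizes and two divergences per community (Corollary \ref{cor:const}).
\item When $q=o(p_{\min})$, the connectivity requirement in \cite[Remark 1]{JHDF} is, to first order, the threshold for both classes (Corollary \ref{cor:conn}).
\end{itemize}
These results are information-theoretic. Our estimator is an exhaustive search.

The usual proof of a sharp threshold first labels most nodes correctly and then repairs the rest. The difficulty here is that the errors left in one large community can outnumber the nodes of all the small communities together. We use a form of typical-set decoding instead. We list five properties that the true labeling has with high probability, and prove deterministically that any two labelings with these properties induce the same partition. In that proof each node is weighted by the strength of its communities. Each labeling is tested against the other, and the entropy terms that involve ratios of sizes cancel when the two tests are added.

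\subsection{Examples}\label{sec:examples}

Sizes are rounded as needed. The computations are in Appendix \ref{app:examples}.

\begin{example}[how many tiny communities]\label{ex:tiny}
Example 3 of \cite{JHDF} has $M$ communities of size $s=\sqrt{\log n}$ and constant density $p$. The remaining nodes form $\sqrt n$ equal communities of density $b\log n/\sqrt n$, and $q\asymp\log n/n$. It is shown there that convex recovery works for polylogarithmic $M$. Take $b>1$ and any $s\to\infty$ with $Ms=o(n)$. The information-theoretic threshold is then
\[
\log M=(1+o(1))\,s\log\tfrac1{1-p}.
\]
Thus $\exp(\Theta(\sqrt{\log n}))$ communities of size $\sqrt{\log n}$ can be recovered.
\end{example}

\begin{example}[no size barrier in dense graphs]\label{ex:ladder}
Let $q=1/2$ and $p_k=3/4$, and let the sizes be $s,s+1,s+2,\dots$. Recovery is possible whenever $s\to\infty$, however slowly. The theorems of \cite{JHDF} need $s\gtrsim\log n$. If $s=o(\log n)$, adding $n^{0.01}$ isolated nodes makes recovery impossible.
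\end{example}

\begin{example}[single-node tests are not enough]\label{ex:hide}
Let $q=1/2$, $n_2=\log^2n$ and $n_1=n-n_2$. Let $2n_1(p_1-q)^2=\lambda\log n$ and $2n_2(p_2-q)^2=\mu\log n$, with constants $\lambda,\mu>0$. The single-node condition holds when $\lambda+\mu>1$, but the threshold is $\lambda+\mu/2=1$.
\end{example}

\begin{example}[many hidden communities]\label{ex:many}
Let $q=1/2$ and take a bounded number of types. Type $i$ consists of $n^{\alpha_i}$ communities of size $n^{\nu_i}$ with $2n^{\nu_i}(p_i-q)^2=\mu_i\log n$, where $\alpha_i\ge0$, $\nu_i,\mu_i>0$ and $\alpha_i+\nu_i<1$. All other nodes are isolated. Then
\[
\gamma^\star=\max_i\ \frac1{\mu_i}\max\Big\{\big(\sqrt{1+\alpha_i}+\sqrt{\alpha_i+\nu_i}\big)^2,\ 2(1-\nu_i)\Big\}.
\]
For a single community this agrees with \cite{HWX}.
\end{example}

\section{Main Results}

Write $\KL(x,z)$ for the divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(z)$. Let $\Delta_k=p_k-q$, and let $\rho_k=n_k\Delta_k$ be the relative density of \cite{JHDF}. We need the following quantities.
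\begin{itemize}
\item For $y\in[0,1]$, let
\[
F_k(y)=n_k\KL(q+y\Delta_k,\,p_k),\qquad G_k(y)=n_k\KL(q+y\Delta_k,\,q).
\]
These are the large-deviation costs for a member and for a non-member to have edge density $q+y\Delta_k$ into $V_k$. Their extreme values are
\[
g_k=F_k(0)\asymp\frac{\rho_k^2}{n_kp_k},\qquad a_k=G_k(1)\asymp\rho_k\log\frac{p_k}q .
\]
\item For $\gamma>0$ and $t\in\mathbb R$, let
\[
u_k(t)=\max_{0\le y\le1}\min\big\{e^{-\gamma G_k(y)},\ n_ke^{-t-\gamma F_k(y)}\big\},\qquad
\Phi(u)=\sum_ku_k-1+\prod_k(1-u_k).
\]
\item The two obstructions are measured by
\[
\boxed{\ \Lc(\gamma)=\sup_{t\in\mathbb R}\ e^t\,\Phi\big(u_1(t),\dots,u_r(t)\big),\qquad
\Hc(\gamma)=\max_{k\ne l}\ \frac{n_l}{n_k}\,e^{-\gamma(g_l+a_k/2)}.\ }
\]
\item We also use $z_k=n_ke^{-\gamma g_k}$ and $\Sc(\gamma)=\sum_kz_k-\max_kz_k$.
\end{itemize}
At $\gamma=1$ these have the following informal meanings. The quantity $\Lc$ counts the nodes misclassified by the Bayes test that knows all other labels. The number $z_l$ counts the members of $V_l$ that look like non-members. The quantity $\Hc$ is large when there are enough such nodes to contain a false copy of community $k$.

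The factor $\gamma$ multiplies every divergence, so $\Lc$, $\Hc$ and $\Sc$ are nonincreasing in $\gamma$. Define
\begin{equation}\label{eq:gstar}
\gamma^\star=\inf\{\gamma>0:\ \Lc(\gamma)+\Hc(\gamma)\to0\}\in[0,\infty].
\end{equation}

\subsection{Exactly Recoverable Models}

\begin{theorem}\label{thm:upper}
For any sequence of configurations with $\gamma^\star<1$, exact recovery is possible over $\Sigma_\approx$, and hence over $\Sigma_=$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Merging communities, splitting them, or rearranging many of them at once therefore gives no further obstruction. Since $\Hc(\gamma)\le\max_kz_k$, the single-node condition suffices whenever $\max_kz_k\to0$.

\subsection{When is Exact Recovery Impossible?}

\begin{theorem}\label{thm:lower}
Fix $\gamma>1$.
\begin{enumerate}[(1)]
\item If $\Lc(\gamma)\not\to0$, exact recovery is impossible over $\Sigma_\approx$.
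\item If $\Sc(\gamma)+\Hc(\gamma)\not\to0$, exact recovery is impossible even over $\Sigma_=$.
\end{enumerate}
In particular, exact recovery over $\Sigma_\approx$ is impossible when $\gamma^\star>1$.
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\subsection{Exactly Known Sizes}

The next two statements hold for both $\Sigma_=$ and $\Sigma_\approx$. They are proved in Appendix \ref{app:examples}. The first extends the characterization in \cite{CX} from identical communities to arbitrary ones.

\begin{corollary}\label{cor:const}
There is $\gamma_0>0$, depending only on $c_0$, such that exact recovery is possible if $\Sc(\gamma_0)+\Hc(\gamma_0)\to0$. It is impossible if $\Sc(\gamma)+\Hc(\gamma)\not\to0$ for some $\gamma>1$.
\end{corollary}

\begin{corollary}\label{cor:conn}
Suppose $q=o(p_{\min})$. Exact recovery is possible if $\Sc(\gamma)\to0$ for some $\gamma<1$, and impossible if $\Sc(\gamma)\not\to0$ for some $\gamma>1$.
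\end{corollary}

In Corollary \ref{cor:conn} we have $z_k=n_k(1-p_k)^{(\gamma+o(1))n_k}$. At $\gamma=1$ this is, to first order in the exponent, the expected number of nodes of $V_k$ with no neighbor in $V_k$.

\subsection{Partial Observations}

Suppose that each entry of $A$ is observed with a constant probability $\lambda$ and that unobserved entries are recorded as zeros, as in the reduction of \cite{JHDF}. This replaces $(p_k,q)$ by $(\lambda p_k,\lambda q)$. If $p_{\max}\to0$, formula \eqref{eq:klint} shows that every $F_k$ and $G_k$ is multiplied by $\lambda+o(1)$, uniformly. Recovery over $\Sigma_\approx$ is then possible for $\lambda>\gamma^\star$ and impossible for $\lambda<\gamma^\star$. So $\gamma^\star$ is the critical sampling rate.

\section{Future Directions}

\paragraph{The boundary.} We do not decide the case $\gamma^\star=1$ or treat $p_k\to1$. Over $\Sigma_=$ our general conditions match only up to a constant factor, because the lower bound for $\Lc$ moves a single node and so changes two sizes.

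\paragraph{Unknown parameters.} Our estimator uses the configuration. It is open whether one estimator attains the threshold for all configurations.

\paragraph{Computation.} Gaps between statistical and computational thresholds are expected already for identical communities \cite{CX,CGV}. Theorems \ref{thm:upper} and \ref{thm:lower} give the benchmark for efficient algorithms in the heterogeneous model.

\appendix

\section{Preliminary Estimates}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the community, and $o(1)$ terms are uniform over communities. Put
\[
w_k=\log\frac{p_k(1-q)}{q(1-p_k)},\qquad \beta_k=\frac{\Delta_k}{p_k},\qquad h_k=\beta_k\rho_k\le n_k,\qquad m_k=w_k\rho_k=a_k+g_k.
\]

\begin{lemma}\label{lem:basic}
The following hold with constants depending only on $c_0$.
\begin{enumerate}[(a)]
\item $g_k\asymp h_k\lesssim a_k\asymp m_k$ and $\beta_k\asymp\min(1,w_k)$. If $\Delta_k\le q$, then $m_k\asymp h_k$.
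\item $F_k(y)\ge(1-y)^2h_k/2$ and $G_k(y)\ge cy^2m_k$.
\item $|F_k(y)-F_k(y')|\le Cg_k|y-y'|^{1/2}$ and $|G_k(y)-G_k(y')|\le m_k|y-y'|$.
\item If $\Delta_l\le2\Delta_k$, then $m_l/n_l\le Cm_k/n_k$ and $h_l/n_l\le4h_k/n_k$.
\item If $n_l/n_k$ and $\Delta_l/\Delta_k$ are $1+O(\delta)$ for small $\delta$, then so are $g_l/g_k$ and $m_l/m_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:klint}
\KL(x,z)=\int_z^x\frac{x-s}{s(1-s)}\,ds,\qquad w_k=\int_q^{p_k}\frac{ds}{s(1-s)}\asymp\log\Big(1+\frac{\Delta_k}q\Big),
\end{equation}
and $c_0s\le s(1-s)\le s\le p_k$ on $[q,p_k]$. This gives $h_k/2\le g_k\le h_k/c_0$ and $a_k\ge h_k/2$, hence (a), as well as the first bound in (b). Substituting $s=q+y\Delta_ks'$ gives $G_k(y)\ge c_0y^2a_k$.

Next, $0\le G_k'\le m_k$. Since $q+s'\Delta_k\ge s'p_k$, we also have $0\le-F_k'(y)\le(h_k/c_0)\log(1/y)$. Part (c) follows by Cauchy--Schwarz. Part (d) follows from \eqref{eq:klint} and $h_k/n_k=\Delta_k^2/(q+\Delta_k)$. For (e), the derivatives of $\log w_k$ and $\log\KL(q,p_k)$ with respect to $\log\Delta_k$ lie in $[0,2/c_0]$.
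\end{proof}

Let $B_k=\log z_k$. Since $G_k(y)-F_k(y)=m_ky-g_k$, we have
\begin{equation}\label{eq:u}
u_k(t)=
\begin{cases}
1,&t\le B_k,\\
e^{-\gamma G_k(x)}=n_ke^{-t-\gamma F_k(x)},&t=B_k+\gamma m_kx,\ \ 0\le x\le1,\\
n_ke^{-t},&t\ge B_k+\gamma m_k=\log n_k+\gamma a_k.
\end{cases}
\end{equation}
Thus $u_k$ is continuous and nonincreasing, while $e^tu_k(t)$ is nondecreasing and at most $n_k$.

The function $\Phi$ is nondecreasing in each coordinate on $[0,1]^r$. For any ordering of the indices, $\Phi(u)=\sum_ku_k\big(1-\prod_{l<k}(1-u_l)\big)$. Hence
\begin{equation}\label{eq:Phi}
\frac12\sum_ku_k\min\Big(1,\sum_{l<k}u_l\Big)\le\Phi(u)\le\sum_ku_k\min\Big(1,\sum_{l<k}u_l\Big).
\end{equation}

\section{Proofs for Recoverability}\label{app:upper}

\subsection{Consequences of the hypothesis}

Fix $\gamma<1$ with $\Lc(\gamma)+\Hc(\gamma)\to0$. It suffices to show that every subsequence has a further subsequence along which the minimax error tends to zero. We may therefore pass to subsequences, and we always take $n$ large.

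Give the name $0$ to a label that maximizes $z_k$. Since $u_0(B_0)=1$,
\begin{equation}\label{eq:SL}
\sum_{k\ne0}z_k\le z_0\sum_{k\ne0}u_k(B_0)=e^{B_0}\Phi(u(B_0))\le\Lc(\gamma)\to0.
\end{equation}
We may assume that one of three cases holds.
\begin{enumerate}[I.]
\item $g_0\to\infty$ and $\lim(\log n_0)/g_0<1$. In this case we increase $\gamma$, keeping it below $1$, so that $\sum_kz_k\to0$.
\item $g_0\to\infty$ and $\lim(\log n_0)/g_0\in[1,\infty]$.
\item $g_0$ is bounded.
\end{enumerate}
In Cases II and III we call the label $0$ \emph{exceptional}; it satisfies $z_0\ge c$. All other labels, and all labels in Case I, are \emph{ordinary}. Every label is \emph{regular}, apart from $0$ in Case III.

Ordinary labels satisfy $\sum z_k\to0$, so $\log n_k\le\gamma g_k$. It follows that $\sum_{k\text{ regular}}e^{-g_k}\to0$ and
\[
h_*:=\min_{k\text{ regular}}h_k\to\infty .
\]
Hence, for $\sigma\in\Sigma_\approx$, we have $|V_k|=(1+o(1))n_k$ for regular $k$, and $n_k/2\le|V_k|\le2n_k$ for all $k$. If $0$ is exceptional and $l$ is ordinary, then $\Hc(\gamma)\to0$ gives
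\begin{equation}\label{eq:exc}
\log(n_0/n_l)\le\gamma g_0+\gamma a_l/2,\qquad\text{and therefore}\qquad g_0+\log n_0\le Cm_l.
\end{equation}
The second bound uses $g_0\le(1+o(1))\log n_0$ in Case II and $g_0=O(1)$ in Case III.

There is a level $t^*\ge\max_kB_k$ with
\begin{equation}\label{eq:tstar}
\sum_ku_k(t^*)\le2,\qquad e^{t^*}\sum_{k\text{ ordinary}}u_k(t^*)\to0.
\end{equation}
In Cases II and III take $t^*=B_0$ and use \eqref{eq:SL}. In Case I take the least $t^*\ge\max_kB_k$ that satisfies the first inequality. Then either $e^{t^*}=\max_kz_k$, or $\sum_ku_k(t^*)=2$ and $e^{t^*}\le\Lc(\gamma)$. In both situations $e^{t^*}\to0$.

Put $\gamma_1=(1+\gamma)/2$. Let $b_k=\gamma_1a_k/2$ for ordinary $k$, and $b_0=0$ if $0$ is exceptional. The next lemma will rule out simultaneous rearrangements of many communities.

\begin{lemma}\label{lem:kraft}
$\sum_ke^{-b_k}\le2$.
\end{lemma}

\begin{proof}
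Suppose that $R\ge2$ ordinary labels have $\lceil\log n_k\rceil=i$ and $\lceil\gamma a_k\rceil=j$. At $t=i+j$ each has $u_k(t)\ge e^{-j-1}$, by \eqref{eq:u}. By \eqref{eq:Phi}, $\Lc(\gamma)\ge cR\min(1,Re^{-j})$. As $\Lc(\gamma)\to0$, we get $R\le e^{j/2}$, which also holds for $R=1$. Only $i\le Cj$ and $j\ge ch_*$ occur. The ordinary labels therefore contribute at most
\[
\sum_{j\ge ch_*}Cj\,e^{j/2}e^{-\gamma_1(j-1)/(2\gamma)}=o(1).\qedhere
\]
\end{proof}

\subsection{Scores}

For a node $v$ and a set $S$, define the centered counts
\[
d(v,S)=\sum_{i\in S\setminus\{v\}}(A_{vi}-q),\qquad \ee(S)=\sum_{i<j\in S}(A_{ij}-q).
\]
Let $\eta>0$ be a small constant and $\chi(y)=\max(y-3\eta,0)/(1-6\eta)$. Given $\sigma$ and a regular label $k$, put
\[
y_k(v)=\min\Big\{1,\frac{d(v,V_k)}{|V_k\setminus\{v\}|\,\Delta_k}\Big\},\qquad
\phi_k^\pm(v)=B_k+\gamma m_k\,\chi\big(y_k(v)\pm\eta\big).
\]
In Case III put $\phi_0^\pm\equiv B_0$. These scores are perturbations of the log-posterior weight of label $k$ at $v$.

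\begin{lemma}\label{lem:tails}
If $\eta$ is small enough, then $F_k(6\eta)\ge\gamma_1g_k$, and there is $c_1>0$ such that under $\prob_\sigma$, for all $k$, all $t$ and all real $j\ge0$,
\begin{align}
|V_k|\,\prob(\phi_k^-(v)\le t)&\le Ce^tu_k(t)&&(v\in V_k),\label{eq:own}\\
\prob(\phi_k^+(v)\ge t^*+j)&\le u_k(t^*+j)\,e^{-c_1j}&&(v\notin V_k),\label{eq:other}\\
\prob(\phi_k^+(v)>t^*)&\le u_k(t^*)\,e^{-c_1m_k}&&(v\notin V_k).\label{eq:other2}
\end{align}
\end{lemma}

\begin{proof}
For $k=0$ in Case III, \eqref{eq:own} follows from $n_0\le Cz_0$, and the other two probability bounds are immediate. Let $k$ be regular. For $x\in[0,1]$ put $\tilde x=3\eta+(1-6\eta)x$. For small $\eta$,
\[
F_k(\tilde x+\eta)\ge\gamma_1F_k(x),\qquad G_k(\tilde x-\eta)\ge\max\{\gamma_1G_k(x),\,c\eta^2m_k\}.
\]
Indeed, $\tilde x+\eta\le x$ when $x\ge2/3$. When $x\le2/3$ we have $F_k(x)\ge cg_k$, and Lemma \ref{lem:basic}(c) applies. The same reasoning gives $F_k(6\eta)\ge\gamma_1g_k$. For $G_k$, split at $x=1/3$ and note that $\tilde x-\eta\ge2\eta$.

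Write $t=B_k+\gamma m_kx$. If $0\le x<1$, the event in \eqref{eq:own} is $\{y_k(v)\le\tilde x+\eta\}$. By the Chernoff bound its probability is at most $e^{-(1-o(1))F_k(\tilde x+\eta)}\le e^{-\gamma F_k(x)}$, and \eqref{eq:u} gives \eqref{eq:own}. For $x<0$ the event is empty, and for $x\ge1$ the bound is trivial.

For $v\notin V_k$ and $x>0$ we claim
\[
\prob(\phi_k^+(v)\ge t)\le u_k(t)\,e^{-2c_1m_k}\,\one\{t\le B_k+2m_k\}.
\]
If $x\le1$, the event is $\{y_k(v)\ge\tilde x-\eta\}$, and its Chernoff exponent is $(1-o(1))G_k(\tilde x-\eta)\ge\gamma G_k(x)+2c_1m_k$. If $1<x\le1+5\eta$, the exponent is at least $(\gamma_1-o(1))a_k$, while $-\log u_k(t)\le\gamma a_k+5\eta m_k$. This suffices because $a_k\asymp m_k$. For larger $x$ the event is empty.

Since $t^*\ge B_k$ and $u_k(B_k)=1$, the claim implies \eqref{eq:other}. Letting $t\downarrow t^*$ gives \eqref{eq:other2}.
\end{proof}

Fix such $\eta$ and $c_1$. The \emph{own score} of $v\in V_k$ is $\hat\phi(v)=\phi_k^-(v)$, except that for $k=0$ in Case II we cap it:
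\[
\hat\phi(v)=\min\{\phi_0^-(v),\ B_0+g_0/c_1\}.
\]

\subsection{The estimator}

Let $\delta>0$ be a small constant, chosen last. \emph{The constants $c,C$ never depend on $\delta$}, although $o(1)$ terms may. Put $\eps=(\log h_*)^{-1/3}$ and $\theta=\sqrt\eps$. Given $\sigma$, we make the following definitions.
\begin{itemize}
\item $M(v)=\max\{m_l:\ l\ne\sigma(v),\ \phi_l^+(v)>t^*\}$, with $\max\emptyset=0$.
\item $\bar h_k(s)=h_k$ for ordinary $k$. In Case II, $\bar h_0(s)=\min(h_0,h_*+\log s)$. In Case III, $\bar h_0(s)=h_*+\log s$.
\item $\ell(v)=m_{\sigma(v)}$ if $\sigma(v)$ is ordinary, and $\ell(v)=h_*+\log n_0$ otherwise. We write $\ell(S)=\sum_{v\in S}\ell(v)$.
\item A label $k$ is \emph{heavy} for a regular label $l$ if $w_k>\theta w_l$. A pair of nodes is \emph{fresh} for $l$ unless both lie in the same $V_k$ with $k$ heavy for $l$. Put
\[
\Lambda_l(S)=\sum_{i<j\in S\text{ fresh for }l}\Big[(1-\theta)w_l(A_{ij}-p_l)+\frac{a_l-\theta m_l}{n_l}\Big].
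\]
\item In Case I only the empty set is \emph{loose}. In Case III every subset of $V_0$ is loose. In Case II, $T\subseteq V_0$ is loose if $|T|\le\delta|V_0|$ and $\sum_{v\in T}d(v,V_0\setminus T)\le5\eta\rho_0|T|$.
\end{itemize}
A labeling $\sigma\in\Sigma_\approx$ is \emph{certified} if it has the following five properties.
\begin{enumerate}[({P}1)]
\item $\hat\phi(v)>\phi_l^+(v)$ for all $v$ and all $l\ne\sigma(v)$. Moreover, $\hat\phi(v)>t^*$ whenever $\sigma(v)$ is ordinary.
\item $\sum_{v\in V_k}M(v)\le\eps n_km_k$ for every regular $k$.
\item If $p_k>q$ and $S\subseteq V_k$ has size $s\ge1$, then $|2\ee(S)-\Delta_ks^2|\le\eps s\,\bar h_k(s)/\beta_k$. For regular $k$ the right side is at most $\eps\rho_ks$.
\item For all $k$ and all nonempty $T\subseteq V_k$ and $I\subseteq[n]\setminus V_k$,
\[
\sum_{v\in T}d(v,I)\ge-\sqrt{2q|T||I|\,\big(\ell(T)+\ell(I)\big)}.
\]
\item For every regular $l$, every $S$ with $|S|\le2n_l$, every loose $T\subseteq S$ and every set $J$ of labels,
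\[
\Lambda_l(S)+\gamma g_0|T|\le\sum_{k\in J}\big(|V_k|+b_k\big)+\sum_{k\notin J}|S\cap V_k|\Big(\log\frac{n_k}{n_l}+b_k\Big)+\eps n_lm_l.
\]
\end{enumerate}
The estimator outputs the partition of any certified labeling, or an arbitrary partition if there is none. Theorem \ref{thm:upper} follows from the next two propositions.

\begin{proposition}\label{prop:true}
Uniformly over $\sigma\in\Sigma_\approx$, $\prob_\sigma(\sigma\text{ is certified})\to1$.
\end{proposition}

\begin{proposition}\label{prop:unique}
For small $\delta$, large $n$ and every graph $A$, all certified labelings induce the same partition.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:true}}

\paragraph{(P1).}
By \eqref{eq:own} and \eqref{eq:tstar}, with high probability $\phi^-_{\sigma(v)}(v)>t^*$ for all nodes with ordinary labels. Nodes with the exceptional label always have $\phi_0^-(v)\ge B_0=t^*$.

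Put $t_j=t^*+j$. If $t^*\le\phi_k^-(v)\le\phi_l^+(v)$ for some $v\in V_k$ and $l\ne k$, then for some integer $j\ge0$ we have $\phi_k^-(v)\le t_j+1$ and $\phi_l^+(v)\ge t_j$. These two events are independent. By Lemma \ref{lem:tails}, the total probability is at most
\[
C\sum_{j\ge0}e^{-c_1j}\,e^{t_j}\sum_{k\ne l}u_k(t_j)u_l(t_j)\le C\Lc(\gamma)\to0.
\]
Here we used \eqref{eq:Phi} and $\sum_ku_k(t_j)\le2$.

It remains to handle the cap in Case II. By \eqref{eq:other}, the probability that $\phi_l^+(v)\ge B_0+g_0/c_1$ for some $v\in V_0$ and $l\ne0$ is at most $2n_0e^{-g_0}\sum_{l\ne0}u_l(t^*)$. This tends to zero by \eqref{eq:SL}.

\paragraph{(P2).}
The variables $M(v)$, $v\in V_k$, are independent. By \eqref{eq:other2} and \eqref{eq:tstar}, $\E e^{c_1M(v)}\le3$. So (P2) fails for $k$ with probability at most $3^{2n_k}e^{-c_1\eps n_km_k}\le e^{-g_k}$, and these bounds sum to $o(1)$.

\paragraph{(P3).}
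Let $N=|V_k|$ and $\bar h=\bar h_k(s)$. In every case $\bar h\ge h_*$ and $\bar h\ge ch_k\sqrt{s/N}$. For $k=0$ in Case II, the latter follows from $h_0\le C\log N\le C(1+\log s)\sqrt{N/s}$.

The mean of $2\ee(S)$ differs from $\Delta_ks^2$ by at most $s$, which is negligible. The variance of $\ee(S)$ is at most $p_ks^2=h_ks^2/(\beta_k^2n_k)$. By Bennett's inequality, a deviation of size $x=\eps s\bar h/(4\beta_k)$ has probability at most
\[
2\exp\Big(-\frac x2\log\Big(1+\frac x{p_ks^2}\Big)\Big)
\le2\exp\Big(-\frac x2\log\big(1+c\eps\beta_k\sqrt{N/s}\,\big)\Big)
\le2\Big(\frac{eN}s\Big)^{-c\eps^2\bar hs}.
\]
The last step uses $\log(1+\lambda z)\ge\lambda\log(1+z)$ for $0\le\lambda\le1$.

There are at most $(eN/s)^s$ sets of size $s$, and $(eN/s)^s\ge eN$. For ordinary $k$ the failure probability is therefore at most $2N(eN)^{1-c\eps^2h_k}\le e^{-g_k}$, because $\eps^2\log N\to\infty$. For the exceptional label it is at most $2N(eN)^{1-c\eps^2h_*}=o(1)$.

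\paragraph{(P4).}
By the lower-tail Chernoff bound, the inequality fails for given $T,I$ with probability at most $e^{-\ell(T)-\ell(I)}$. Since $\sum_ve^{-\ell(v)}\to0$, the sum over nonempty $T,I$ is at most $\big(\prod_v(1+e^{-\ell(v)})-1\big)^2\to0$.

\paragraph{(P5).}
Let $\bar q$ be the probability whose log-odds exceed those of $q$ by $\theta w_l$. The log-likelihood ratio of $\mathrm{Ber}(p_l)$ to $\mathrm{Ber}(\bar q)$ is
\[
(1-\theta)w_l(A_{ij}-p_l)+\KL(p_l,\bar q),
\]
and $\KL(p_l,\bar q)\ge(a_l-\theta m_l)/n_l$ by \eqref{eq:klint}. This ratio increases with $A_{ij}$, and every fresh pair has edge probability at most $\bar q$. Hence $\E e^{\Lambda_l(S)}\le1$.

In Case II, a nonempty loose set $T$ has edge density at most $q+6\eta\Delta_0$ to $V_0\setminus T$. This has probability at most $e^{-(1-2\delta)|T|F_0(6\eta)}\le e^{-\gamma g_0|T|}$. So in all three cases
\[
\prob(T\text{ is loose})\le e^{(C-\gamma g_0)|T|}.
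\]
Looseness is a decreasing event, and $\Lambda_l(S)$ is an increasing function of the edges. Harris's correlation inequality gives
\[
\E\big[e^{\Lambda_l(S)+\gamma g_0|T|}\,\one\{T\text{ is loose}\}\big]\le e^{Cn_l}.
\]
Apply Markov's inequality, and sum over the at most $4^{n_l}$ subsets $T$ of $S$, then over $S$ and $J$. By Lemma \ref{lem:kraft}, the failure probability for $l$ is at most
\[
e^{Cn_l-\eps n_lm_l}\prod_k\big(1+e^{-b_k}\big)\prod_k\Big(1+\frac{n_l}{n_k}e^{-b_k}\Big)^{|V_k|}\le e^{Cn_l-\eps n_lm_l}\le e^{-g_l}.
\]
These bounds sum to $o(1)$. \qed

\subsection{Proof of Proposition \ref{prop:unique}}

Let $\sigma$ and $\sigma'$ be certified. Primes mark objects defined from $\sigma'$. Every statement below has a mirror image with $\sigma$ and $\sigma'$ exchanged.

\paragraph{Step 1: matching and weights.}
A \emph{piece} is a nonempty set $W=V_k\cap V_l'$. Write $x=|W|/|V_k|$ and $x'=|W|/|V_l'|$. If $k$ and $l$ are regular, (P3) for the two labelings gives
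\begin{equation}\label{eq:dens}
|\Delta_k-\Delta_l|\,|W|\le\eps(\rho_k+\rho_l).
\end{equation}
In particular, $\Delta_l/\Delta_k=1+o(1)$ if $\min(x,x')\ge\delta$.

Say that $V_k$ and $V_l'$ are \emph{matched} if $k,l$ are regular and $\min(x,x')\ge1-\delta$. In Case III we also declare $V_0$ and $V_0'$ matched. Each community has at most one partner. By Lemma \ref{lem:basic}(e), partners have the same $n_k$, $\rho_k$, $g_k$ and $m_k$ up to factors $1+O(\delta)$.

In Case II we have $\log n_0\ge(1-o(1))g_0$, whereas $\log n_l\le\gamma g_l$ for ordinary $l$. So in that case $V_0$ and $V_0'$ are either matched with each other or both unmatched.

Let $\omega_k=m_k$, except that $\omega_0=g_0$ if $0$ is exceptional and matched. In that situation $\omega_0\le C\omega_l$ for all $l\ne0$, by \eqref{eq:exc}. For a node $v$, write $\omega=\omega_{\sigma(v)}$ and $\omega'=\omega_{\sigma'(v)}$.

Call $v$ \emph{displaced} if its two communities are not matched with each other. The displaced nodes form four sets:
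\begin{center}
\begin{tabular}{l|cc}
&$\sigma'$-community matched&$\sigma'$-community unmatched\\\hline
$\sigma$-community matched&$U_2$&$U_1$\\
$\sigma$-community unmatched&$U_1'$&$U_0$
\end{tabular}
\end{center}
Let $R=\{v\in U_1:\hat\phi(v)\le t^*\}$, and let $R'$ be its mirror image. By (P1), every node of $R$ has the exceptional label under $\sigma$. Put
\[
\Omega_0=\sum_{U_0}(\omega+\omega'),\qquad\Omega_1=\sum_{U_1\cup U_1'\cup U_2}(\omega+\omega'),\qquad\Omega=\Omega_0+\Omega_1,
\]
\[
X=\sum_{U_2}(\omega+\omega')+\sum_{U_1\setminus R}\omega+\sum_{U_1'\setminus R'}\omega',\qquad
Z=\sum_{U_1}\omega'+\sum_{U_1'}\omega .
\]
Then $\Omega_1\le X+CZ$. Every displaced node has $\omega+\omega'>0$, so it suffices to prove that $\Omega=0$.

\paragraph{Step 2: few nodes are unstable.}
Let $V_k$ be matched with $V'_{\bar k}$, with $k$ regular. The sets $O=V_k\setminus V'_{\bar k}$ and $I=V'_{\bar k}\setminus V_k$ have size at most $2\delta n_k$. Call $v\in O$ \emph{unstable} if it belongs to
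\[
T_1=\{v\in O:\ d(v,O)>\eta\rho_k/4\}\quad\text{or}\quad T_2=\{v\in O:\ d(v,I)<-\eta\rho_k/4\}.
\]
All other nodes are \emph{stable}. By (P3),
\[
\sum_{v\in T_1}d(v,O)=\ee(O)+\ee(T_1)-\ee(O\setminus T_1)\le\Delta_k|O||T_1|+\eps\rho_k|O|.
\]
Since $\Delta_k|O|\le2\delta\rho_k$, we get $|T_1|\le C\eps|O|$.

If $T_2\ne\emptyset$, then $q|I|\ge\eta\rho_k/4$. Hence $\Delta_k\le q$, and so $\omega_k\le Ch_k$. Property (P4) gives
\[
(\eta\rho_k/4)^2|T_2|\le4\delta n_kp_k\big(\ell(O)+\ell(I)\big),\qquad\text{so}\qquad\omega_k|T_2|\le C\delta\big(\ell(O)+\ell(I)\big).
\]
A node lies in at most one set $O$ and at most one set $I$. Such a node belongs to $U_1\cup U_1'\cup U_2$, so at least one of its labels is ordinary, and $\ell(v)\le C(\omega+\omega')$ by \eqref{eq:exc}. Summing over matched pairs,
\begin{equation}\label{eq:unstable}
\sum_{v\text{ unstable}}\omega\le C\delta\,\Omega_1.
\end{equation}

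\paragraph{Step 3: nodes that leave a matched community.}
Let $V_k$ be matched with $V'_{\bar k}$ and let $v\in V_k\setminus V'_{\bar k}$. We claim that
\begin{equation}\label{eq:transfer}
(\phi')^+_{\bar k}(v)-\hat\phi(v)\ge c\,\omega_k\one\{k\text{ ordinary}\}-C\omega_k\one\{v\text{ unstable}\}.
\end{equation}
For $k=0$ in Case III both sides vanish, so let $k$ be regular. For unstable $v$, the claim follows from $\hat\phi(v)\le B_k+C\omega_k$ and $(\phi')^+_{\bar k}(v)\ge B_{\bar k}\ge B_k-C\omega_k$. This is where the cap is used.

For stable $v$ we have $d(v,V'_{\bar k})\ge d(v,V_k)-\eta\rho_k/2$. Hence $y'_{\bar k}(v)+\eta\ge y_k(v)$ whenever $y_k(v)\ge0$, and in every case
\[
\chi(y'_{\bar k}(v)+\eta)\ge\chi(y_k(v)).
\]
This proves the claim for the exceptional label. If $k$ is ordinary, then $\phi_k^-(v)>t^*\ge B_k$ by (P1), so $\chi(y_k(v))\ge\chi(y_k(v)-\eta)+\eta$. The left side of \eqref{eq:transfer} is then at least $(\gamma\eta-C\delta)m_k$. This proves the claim.

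For $v\in U_2$, add \eqref{eq:transfer} to its mirror image. The left sides have a negative sum, by (P1) for both labelings. At least one label of $v$ is ordinary, so
\[
\omega+\omega'\le C\omega\,\one\{v\text{ unstable for }\sigma\}+C\omega'\,\one\{v\text{ unstable for }\sigma'\}.
\]
For stable $v\in U_1\setminus R$, \eqref{eq:transfer} gives $(\phi')^+_{\bar k}(v)>t^*$. Thus $M'(v)\ge m_{\bar k}\ge\omega/2$. By (P2), the sum of $M'(v)$ over all unmatched communities of $\sigma'$ is at most $2\eps\Omega$. Combining these bounds and their mirror images with \eqref{eq:unstable},
\begin{equation}\label{eq:X}
X\le C\delta\,\Omega_1+o(1)\,\Omega.
\end{equation}

\paragraph{Step 4: unmatched communities.}
Call a piece \emph{large} if it lies in $U_0$ and $\min(x,x')>\delta$. Let $S=V_l'$ be unmatched, so that $l$ is regular. We apply (P5) for $\sigma$ with $T=S\cap R$ and $J=\{k:\ V_k\cap S\text{ is large}\}$.

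The set $T$ is loose. This needs checking only in Case II with $T\ne\emptyset$. There $V_0$ is matched, so $|T|\le\delta|V_0|$. Also $y_0(v)\le4\eta$ on $T$, and (P3) gives
\[
\sum_{v\in T}d(v,V_0\setminus T)=\sum_{v\in T}d(v,V_0)-2\ee(T)\le(4\eta+o(1))\rho_0|T|.
\]

For $v$ in the piece $W=V_k\cap S$, let $\lambda(v)=a_lx'\,\one\{k\text{ heavy for }l\}$. Apply (P3) for $\sigma'$ to $S$ and to each of its heavy pieces. This shows that the sum of $A_{ij}-p_l$ over fresh pairs is $o(\rho_l|S|)$. The number of fresh pairs is $\frac12\big(|S|^2-\sum_{\text{heavy}}|W|^2\big)+O(|S|)$. Hence
\[
\Lambda_l(S)\ge\sum_{v\in S}\frac{a_l-\lambda(v)}2-o(1)\,m_l|S|.
\]
For a large piece, $|V_k|+b_k=o(1)\,m_k|W|$. Thus (P5) yields
\begin{equation}\label{eq:psi}
\sum_{v\in S}\psi(v)\le o(1)\sum_{v\in S}(\omega+\omega'),
\end{equation}
where
\[
\psi(v)=\frac{a_l-\lambda(v)}2+\gamma g_0\one\{v\in R\}-\Big(\log\frac{n_k}{n_l}+b_k\Big)\one\{W\text{ not large}\}.
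\]

We next show that
\begin{equation}\label{eq:loss}
\lambda(v)\le C\delta(\omega+\omega')\qquad\text{if $W$ is not large.}
\end{equation}
We may assume that $k$ is heavy for $l$ and that $x'>\delta$. Then $x\le\delta$ if $k$ is regular.

Suppose first that $k$ is not a matched exceptional label, so that $k$ is regular and $\omega_k=m_k$. If $\Delta_l\le2\Delta_k$, Lemma \ref{lem:basic}(d) gives $m_lx'\le Cm_kx\le C\delta m_k$. Otherwise \eqref{eq:dens} gives
\[
m_lx'\le C\eps w_l(\rho_k+\rho_l)\le C(\eps/\theta)(m_k+m_l)=o(m_k+m_l).
\]

Suppose now that $k=0$ is exceptional and matched, so that $l$ is ordinary. We have $\bar h_0(|W|)\le Ch_l$ and $\beta_0\ge c\theta\beta_l$. So (P3) for both labelings gives $|\Delta_l-\Delta_0|\,|W|\le C(\eps/\theta)\rho_l$. Since $x'>\delta$, it follows that $\Delta_l\le2\Delta_0$, and hence $h_lx'\le Ch_0x$. In Case III the right side is bounded. In Case II,
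\[
h_0x\le Cx\log|V_0|=Cx\big(\log|W|+\log(1/x)\big)\le C\delta h_l+C.
\]
In both cases $x'\le C\delta$. This proves \eqref{eq:loss}.

\paragraph{Step 5: adding the two directions.}
Sum \eqref{eq:psi} over the unmatched communities of $\sigma'$, and add the mirror inequality:
\begin{equation}\label{eq:sum}
\sum_{U_1}\psi+\sum_{U_1'}\psi'+\sum_{U_0}(\psi+\psi')\le o(1)\,\Omega.
\end{equation}
We bound each term from below, for $v\in V_k\cap V_l'$.
\begin{itemize}
\item Let $v\in U_1$ with $k$ ordinary. Then $\log n_k+b_k\le m_k$, so \eqref{eq:loss} gives $\psi\ge c\omega'-C\omega$.
\item Let $v\in U_1$ with $k=0$ exceptional. Then \eqref{eq:exc} and \eqref{eq:loss} give
\[
\psi\ge(1-\gamma)a_l/2-C\delta m_l-g_0\one\{v\notin R\}\ge c\omega'-\omega\one\{v\notin R\}.
\]
\item Let $v\in U_0$ lie in a piece that is not large. The terms $\log(n_k/n_l)$ and $\log(n_l/n_k)$ cancel, so
\[
\psi+\psi'\ge(1-\gamma_1)(a_k+a_l)/2-C\delta(\omega+\omega')\ge c(\omega+\omega').
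\]
\item Let $v$ lie in a large piece, say with $x\le x'$. Then $x<1-\delta$, since the communities are unmatched. Also $|V_l'|\le|V_k|$ and $\Delta_l\le2\Delta_k$, so $m_l\le Cm_k$. Hence
\[
\psi+\psi'\ge a_k(1-x)/2\ge c\delta(\omega+\omega').
\]
\end{itemize}
Inserting these bounds in \eqref{eq:sum} gives $Z+\delta\Omega_0\le CX+o(1)\Omega$. With $\Omega_1\le X+CZ$ and \eqref{eq:X}, we obtain
\[
\Omega_1+\delta\,\Omega_0\le C\delta\,\Omega_1+o(1)(\Omega_0+\Omega_1).
\]
Choose $\delta$ so that $C\delta\le1/2$. For large $n$ this forces $\Omega=0$. \qed

\section{Proofs for Non-recoverability}\label{app:lower}

Fix $\gamma>1$. We use two published inequalities.

First, suppose that for each node $v$ the event $E_v$ depends only on the pairs containing $v$. Each pair then affects at most two events. Finner's inequality \cite{Fin} gives
\begin{equation}\label{eq:finner}
\prob_\sigma\Big(\bigcap_vE_v^c\Big)\le\prod_v\prob_\sigma(E_v^c)^{1/2}\le\exp\Big(-\frac12\sum_v\prob_\sigma(E_v)\Big).
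\end{equation}
Second, let $\mathcal N$ be the standard normal distribution function. By \cite{ZS}, for integers $0\le j\le N$,
\begin{equation}\label{eq:ZS}
\prob(\bin(N,p)\le j)\ge\mathcal N\Big(\operatorname{sgn}(j-Np)\sqrt{2N\KL(j/N,p)}\Big).
\end{equation}

\begin{lemma}\label{lem:binom}
Let $1\le N\le n_k$, $y\in[0,1]$, $x=q+y\Delta_k$ and $j=\lfloor Nx\rfloor$. Then
\[
\prob(\bin(N,q)\ge j)\ge ce^{-\gamma G_k(y)},\qquad\prob(\bin(N,p_k)\le j)\ge ce^{-\gamma F_k(y)}.
\]
\end{lemma}

\begin{proof}
Since $\gamma>1$, we have $\mathcal N(-\sqrt{2s})\ge c(1+s)e^{-\gamma s}$ for all $s\ge0$. The first bound follows from \eqref{eq:ZS} applied to $N-\bin(N,q)$.

For $D\sim\bin(N,p_k)$, \eqref{eq:ZS} gives $\prob(D\le j+1)\ge\mathcal N(-\sqrt{2F_k(y)})$. Comparing consecutive point masses,
\[
\prob(D\le j+1)\le\Big(1+\frac{Np_k}{c_0(j+1)}\Big)\prob(D\le j).
\]
If $x\ge p_k/2$, then $Np_k/(j+1)\le2$. Otherwise $Np_k\le8F_k(y)$ by Lemma \ref{lem:basic}(b). In both cases the factor is at most $C(1+F_k(y))$.
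\end{proof}

\begin{lemma}\label{lem:switch}
Let $\sigma$ have prior $\pi$. Suppose that for every $(\sigma,A)$ in an event $E$ there is a labeling $\tilde\sigma\ne\sigma$ that agrees with $\sigma$ on more than half of each community of $\sigma$, and satisfies $\pi(\tilde\sigma)\prob_{\tilde\sigma}(A)\ge c_0\,\pi(\sigma)\prob_\sigma(A)$. Then every estimator fails with probability at least $c_0\prob(E)/2$.
\end{lemma}

\begin{proof}
We may assume that the estimator is deterministic. Fix $A$, and consider the labelings with $(\sigma,A)\in E$ and $Y^\sigma=\hat Y(A)$. On this set the map $\sigma\mapsto\tilde\sigma$ is injective, since a majority vote in each block of $\hat Y(A)$ recovers $\sigma$. Also $Y^{\tilde\sigma}\ne\hat Y(A)$. Hence $\prob(\text{failure})\ge c_0\big(\prob(E)-\prob(\text{failure})\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
Along a subsequence, choose $t=t_n$ with $e^t\Phi(u(t))\ge c$, and write $u=u(t)$. As in \cite{ZZ}, we let the sizes vary by one. Draw $(|V_k|-n_k)_k$ uniformly from the vectors in $\{-1,0,1\}^r$ with sum zero. Then draw $\sigma$ uniformly with these sizes. Thus $\pi(\sigma)\propto\prod_k|V_k|!$ on its support.

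Let $J=\{k:|V_k|=n_k\}$, and let $u_J$ be $u$ with the coordinates outside $J$ set to zero. The number of zero-sum vectors is the central trinomial coefficient, which grows by a factor of at most $3$ with each coordinate. So $\prob(k,l\in J)\ge1/9$ for $k\ne l$. By \eqref{eq:Phi} and the bound $\min(1,\lambda s)\ge\lambda\min(1,s)$ for $\lambda\in[0,1]$, we get $\E\Phi(u_J)\ge\Phi(u)/18$. Since $\Phi(u_J)\le\Phi(u)$, we have $\Phi(u_J)\ge\Phi(u)/36$ with probability at least $1/36$. Fix such a $\sigma$.

For $k\in J$, let
\[
\xi_k(j)=n_ke^{w_kj}\Big(\frac{1-p_k}{1-q}\Big)^{n_k}=n_k\frac{\prob(\bin(n_k,p_k)=j)}{\prob(\bin(n_k,q)=j)}.
\]
Let $D_l(v)$ be the number of neighbors of $v$ in $V_l$. For $v\in V_k$ with $k\in J$, let $E_v$ be the event that $\xi_l(D_l(v))\ge\xi_k(D_k(v))$ for some $l\in J\setminus\{k\}$. On $E_v$, moving $v$ to $V_l$ multiplies $\pi(\sigma)\prob_\sigma(A)$ by
\[
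\frac{n_l+1}{n_l}\cdot\frac{\xi_l(D_l(v))}{\xi_k(D_k(v))}\cdot\frac{1-p_k}{1-q}\ge c_0.
\]
By \eqref{eq:finner} and Lemma \ref{lem:switch}, it suffices to show that $\sum_v\prob_\sigma(E_v)\ge c$.

Let $\Xi_k=\xi_k(\bin(n_k,q))$, $k\in J$, be independent, and put $\bar\Xi_k=\min(1,e^{-t}\Xi_k)$. The own degree $D_k(v)$ is stochastically smaller than $\bin(n_k,p_k)$. A change of measure therefore gives
\[
\sum_v\prob_\sigma(E_v)\ge\sum_{k\in J}\E\Big[\Xi_k\one\big\{\Xi_k\le\max_{l\in J\setminus\{k\}}\Xi_l\big\}\Big]
\ge\E\Big[\sum_J\Xi_k-\max_J\Xi_k\Big]\ge e^t\,\E\Phi(\bar\Xi)=e^t\,\Phi(\E\bar\Xi).
\]
The third inequality uses that ``sum minus maximum'' is monotone, and that $\max_k\bar\Xi_k\le1-\prod_k(1-\bar\Xi_k)$. The equality uses that $\Phi$ is multilinear.

Since $\xi_k$ is nondecreasing, for every $j$ we have
\[
\E\bar\Xi_k\ge\min\big\{\prob(\bin(n_k,q)\ge j),\ n_ke^{-t}\,\prob(\bin(n_k,p_k)\le j)\big\}.
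\]
The first term is a lower bound if $\xi_k(j)\ge e^t$, and the second is one otherwise. Lemma \ref{lem:binom} now gives $\E\bar\Xi_k\ge cu_k$. By \eqref{eq:Phi}, $e^t\Phi(\E\bar\Xi)\ge ce^t\Phi(u_J)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Use the uniform prior on $\Sigma_=$.

Suppose first that $\Sc(\gamma)\ge c$ along a subsequence. Call $v\in V_k$ an \emph{orphan} if it has at most $j_k=\lfloor(n_k-1)q\rfloor$ neighbors in $V_k$. By Lemma \ref{lem:binom} with $y=0$, this has probability at least $ce^{-\gamma g_k}$.

Sort the communities by decreasing $z_k$ and split them by parity of rank. Each group has total $z_k$ at least $\Sc(\gamma)/2$. By \eqref{eq:finner} and independence, with probability at least $c$ there are orphans $v\in V_k$ and $v'\in V_l$ with $k\ne l$. Choose them using only the edges inside communities. By Lemma \ref{lem:binom} again, with conditional probability at least $c$, the node $v'$ has at least $j_k$ neighbors in $V_k\setminus\{v\}$ and $v$ has at least $j_l$ neighbors in $V_l\setminus\{v'\}$. Exchanging their labels then does not decrease the likelihood, and Lemma \ref{lem:switch} applies.

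Suppose now that $\Sc(\gamma)\to0$ and that $\Hc(\gamma)\ge c$ along a subsequence, with the maximum attained at $(k,l)$. Then $z_l\ge c$, so $z_k\to0$ and $a_k\to\infty$. Hence
\[
\log(n_l/n_k)\ge\gamma(g_l+a_k/2)-O(1)\to\infty .
\]
Reveal all labels outside $V_k\cup V_l$. At least $(n_l/n_k)^{n_k}$ equally likely partitions remain. Compare each with the law in which all pairs inside $V_k\cup V_l$ have edge probability $p_l$. The mutual information between the partition and $A$ is at most
\[
\binom{n_k}2\KL(p_k,p_l)+n_kn_l\KL(q,p_l)\le n_k\big(a_k/2+(1+o(1))g_l\big),
\]
because $\KL(p_k,p_l)\le\max\{\KL(p_k,q),\KL(q,p_l)\}$. By Fano's inequality, the error probability is at least $1-1/\gamma-o(1)$.
\end{proof}

\section{Detailed Computations for the Corollaries and Examples}\label{app:examples}

By monotonicity of $F_k$ and $G_k$, we have $u_k(t)\le e^{-\gamma G_k(y)}+n_ke^{-t-\gamma F_k(y)}$ for every $y\in[0,1]$. Also $u_l(t)\le n_le^{-t}$. For any ordering of the communities, with $N_k=\sum_{l<k}n_l$, \eqref{eq:Phi} therefore gives
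\begin{equation}\label{eq:Lbound}
\Lc(\gamma)\le\sum_{k\text{ not first}}\Big(n_ke^{-\gamma F_k(y)}+N_ke^{-\gamma G_k(y)}\Big).
\end{equation}

The negative parts of both corollaries are contained in Theorem \ref{thm:lower}(2). For the positive parts, suppose that $\Sc(\gamma)\to0$ and let $0$ be a label maximizing $z_k$. Then $\min_{k\ne0}g_k\to\infty$. For large $n$, the communities $l\ne0$ with $g_l\le g$ have total size at most $e^{\gamma g}$. We order the communities by increasing $g_k$, except that $0$ is sometimes moved to the front.

\begin{proof}[Proof of Corollary \ref{cor:const}]
Take $\gamma=\gamma_0$. If $\log n_0\le2\gamma_0g_0$, leave $0$ in place. Otherwise move it to the front; then $\Hc(\gamma_0)\le1$ gives $\log n_0\le2\log n_k+\gamma_0a_k\le2\gamma_0m_k$ for all $k\ne0$. In both cases every $k$ but the first has $n_k\le e^{2\gamma_0g_k}$ and $N_k\le2e^{2\gamma_0m_k}$.

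Use \eqref{eq:Lbound} with $y=1/2$, together with Lemma \ref{lem:basic}(b). For small $\gamma_0$,
\[
\Lc(1/2)\le3\sum_{k\text{ not first}}e^{-\gamma_0g_k}\to0.
\]
Also $\Hc(1/2)\le\Hc(\gamma_0)\to0$, so Theorem \ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conn}]
Here $\min_kw_k\to\infty$, so $g_k\asymp\rho_k\asymp n_kp_k$ and $g_k=o(m_k)$. If $\log n_0\le\gamma g_0$, leave $0$ in place.

Otherwise move it to the front. We claim that then $\log n_0=o(m_k)$ for $k\ne0$. If $n_0\le n_k^2$, this follows from $\log n_k\le g_k$. If $n_0>n_k^2$, then $p_0\le C(\log n_0)/n_0$ and $p_k\ge1/n_k$ give $w_k\ge\log(p_k/p_0)\ge c\log n_0$. The claim follows since $\rho_k\to\infty$.

In both cases $\Hc(\gamma)\to0$, and $\log N_k=o(m_k)$ for every $k$ but the first. Choose $\gamma<\gamma'<\gamma''<1$ and a constant $y>0$ with $\gamma''F_k(y)\ge\gamma'g_k$. By \eqref{eq:Lbound},
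\[
\Lc(\gamma'')\le\sum_{k\text{ not first}}\big(n_ke^{-\gamma'g_k}+e^{-g_k}\big)\to0.\qedhere
\]
\end{proof}

\paragraph{Example \ref{ex:tiny}.}
We have $q=o(p_{\min})$. The large communities contribute $n^{1-\gamma b+o(1)}$ to $\sum_kz_k$. The small ones contribute $Ms(1-p)^{(\gamma+o(1))s}$. Apply Corollary \ref{cor:conn}.

\paragraph{Example \ref{ex:ladder}.}
For any fixed $\gamma>0$ we have $\sum_kz_k\le\sum_{j\ge s}je^{-c\gamma j}\to0$, so Corollary \ref{cor:const} applies. After the isolated nodes are added, $\Hc(2)\ge n^{0.01}s^{-1}e^{-Cs}\to\infty$.

\paragraph{Example \ref{ex:hide}.}
Uniformly in $y$, $F_k(y)=(1+o(1))a_k(1-y)^2$ and $G_k(y)=(1+o(1))a_ky^2$, with $a_1\sim\lambda\log n$ and $a_2\sim\mu\log n$. Bounding a minimum by a geometric mean gives, for $s\in[0,1]$,
\[
u_k(t)\le(n_ke^{-t})^s\,e^{-(\gamma-o(1))s(1-s)a_k}.
\]
Use $s$ for $k=1$ and $1-s$ for $k=2$. Then
\[
\Lc(\gamma)=\sup_te^tu_1(t)u_2(t)\le n^{s-\gamma s(1-s)(\lambda+\mu)+o(1)},
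\]
which tends to zero for small $s$ when $\gamma(\lambda+\mu)>1$. One term of $\Hc(\gamma)$ is $n^{1-\gamma(\lambda+\mu/2)+o(1)}$, and the other tends to zero. Hence $\gamma^\star=1/(\lambda+\mu/2)$.

\paragraph{Example \ref{ex:many}.}
Give the isolated nodes the label $1$, so that $n_1\sim n$. For $t\le\log n_1$, the function $e^t\Phi(u(t))=\sum_{k\ge2}e^tu_k(t)$ is nondecreasing. For larger $t$, \eqref{eq:Phi} gives $e^t\Phi(u(t))\le n\sum_{k\ge2}u_k(\log n_1)$. Hence $\Lc(\gamma)\sim n\sum_{k\ge2}u_k(\log n_1)$. Type $i$ contributes $n^{\kappa_i+o(1)}$, where
\[
\kappa_i=\max_{0\le y\le1}\min\big\{1+\alpha_i-\gamma\mu_iy^2,\ \alpha_i+\nu_i-\gamma\mu_i(1-y)^2\big\}.
\]
This exponent changes sign at $\sqrt{\gamma\mu_i}=\sqrt{1+\alpha_i}+\sqrt{\alpha_i+\nu_i}$. The terms of $\Hc(\gamma)$ with $l=1$ are $n^{1-\nu_i-\gamma\mu_i/2+o(1)}$. By \eqref{eq:SL}, the other terms tend to zero whenever $\Lc(\gamma)$ does.

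\end{document}
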